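# The Optimal Polynomial-Query Factor for Worst-Case Adaptive Submodular Maximization under a Budget and a Rank-$r$ Matroid Is $(1+o(1))\ln r/\ln\ln r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well the worst-case utility of an adaptive policy can be approximated when a budget is combined with a matroid constraint. The utility function is worst-case monotone, worst-case submodular and minimal dependent, and it is given by an oracle. Either constraint alone admits a constant approximation factor. We show that their combination does not.

For a matroid of rank $r$, we develop a randomized policy whose expected worst-case utility is within a factor $(1+o(1))\ln r/\ln\ln r$ of the optimum. No algorithm whose number of queries is polynomial in the numbers of items and states can improve this factor, even in its leading constant. The lower bound is unconditional. It uses $r^{O(\log r)}$ states, and the worst realization may depend on the algorithm's coins.

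More generally, for $p\le r^{1/10}$ matroids and a fixed number of budgets, the optimal factor is $\Theta(\min_N\{N+pr^{1/N}\})$. If the numbers of constraints are fixed and the optimal value is known within a factor $D\geq2$, it is $\Theta(\min\{\log D,\ \log r/\log\log r\})$.

## 1. Introduction

In this paper, we consider adaptive selection against the least favorable outcomes, under cost and combinatorial constraints at once. Selecting an item reveals its state, and the utility depends on the selected items and their states. For example, a physician orders tests one after another and wants to learn as much as possible whatever the results are. Each test has a price, which gives a budget constraint. Each test also consumes one of a limited set of specimens, which gives a partition matroid constraint.

Tang (2022) introduced *worst-case submodularity* for such problems. He proved that greedy selection achieves a factor $2$ under a matroid and $p+1$ under a $p$-system. Yuan and Tang (2022) added costs. They obtained a logarithmic factor for the cover problem and the factor $2/(1-1/e)$ under a budget. These results suggest that the classical theory of submodular maximization carries over to worst-case submodular functions, up to constants. In that theory, a matroid together with a fixed number of budgets still allows a $1-1/e-\epsilon$ fraction of the optimum (Chekuri et al. 2010).

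We show that the correspondence fails as soon as one budget meets one matroid, and we determine the loss. Consider $d$ budgets and a $p$-system of rank $r$, and define
$$\Gamma(p,r)=\min_{N\in\{1,2,\dots\}}\big\{N+p\,r^{1/N}\big\}.$$
Our results concern algorithms that make polynomially many queries.

1. For fixed $p$ and $d$, the optimal factor is $(1+o(1))\ln r/\ln\ln r$. The lower bound needs only one budget and one partition matroid. It holds with independent states. With correlated states, it also holds for utilities that are pointwise submodular as well.
2. For all $p$ and $d$, we achieve the factor $O(\Gamma(p,r)+d)$. This is optimal up to a constant when $p\le r^{1/10}$ and $d=O(\Gamma(p,r))$.
3. For fixed $p$ and $d$, an estimate of the optimal value within a factor $D\ge2$ changes the optimal factor to $\Theta(\min\{\log D,\log r/\log\log r\})$.

The third result identifies the obstacle. A cheap item may have an excellent benefit-to-cost ratio and yet occupy the place of a much more valuable item. Selecting it is right only if many more cheap items will remain useful. A policy cannot find this out in advance, and it cannot undo a selection. It must therefore reserve budget for every scale of item value.

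We evaluate a randomized algorithm by the expected worst-case utility of the deterministic policy that its coins produce. Our policies also meet the weaker requirement in Tang (2022), where the realization is fixed before the coins are tossed. Our lower bounds do not address that requirement. On instances where no single item guarantees more than a $1/\ln r$ fraction of the optimum, both halves of the first result hold for deterministic algorithms.

**Additional related works.** Golovin and Krause (2011) developed the average-case theory of adaptive submodularity. Cuong and Xu (2016) studied worst-case maximization under a budget and pointed out the difficulty of evaluating a candidate policy. In the non-adaptive setting, Badanidiyuru and Vondrák (2014) obtained a factor close to $p+2d+1$ for our constraints. Feldman and Ward (2026) and Singer and Thiery (2026) recently improved on greedy selection for $p$ matroids. None of these non-adaptive factors depends on the rank.

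We borrow several tools. Multiplicative prices for budgets appear in Buchbinder and Naor (2009) and Azar and Gamzu (2012). Amanatidis et al. (2020) toss a coin between a greedy policy and a singleton. Our lower bound averages over scales as in online knapsack (Zhou et al. 2008), hides a planted structure in the manner of Nemhauser and Wolsey (1978), and uses the polynomial sharing of Shamir (1979).

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ has base two.

### 2.1. Items and States

Let $E$ be a set of $n$ items and $O$ a finite set of states. A *realization* is a map $\phi:E\to O$, and $U^+$ is the set of realizations that can occur. We call the states *independent* if $U^+=O^E$.

A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of $E$. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$, and we call $\psi$ *possible* if some $\phi\in U^+$ extends it. Let $O(e,\psi)$ be the set of states $o$ for which $\psi\cup\{(e,o)\}$ is possible.

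### 2.2. Policy and Worst-Case Submodularity

We assume *minimal dependency*: the utility of a set depends only on the states of its own items. We may therefore regard the utility $f$ as a nonnegative function of possible partial realizations.

Given its observations, a policy $\pi$ either selects another item or stops. Its worst-case utility $f_{wc}(\pi)$ is the minimum over $\phi\in U^+$ of the utility of its final observation. The worst-case marginal utility of $e\notin\mathrm{dom}(\psi)$ is
$$\Delta(e\mid\psi)=\min_{o\in O(e,\psi)}f(\psi\cup\{(e,o)\})-f(\psi).$$

**Definition 1 (Tang 2022).** The function $f$ is *worst-case monotone* if $\Delta(e\mid\psi)\ge0$ always. It is *worst-case submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ for all possible $\psi\subseteq\psi'$ and all $e\notin\mathrm{dom}(\psi')$.

Both properties are assumed throughout. By subtracting a constant, we also assume $f(\emptyset)=0$.

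## 3. Problem Formulation

Every item has a cost vector $c(e)\in[0,1]^d$, where $d\ge1$ and each budget is scaled to one. We are also given a *$p$-system* $\mathcal I$ for an integer $p\geq 1$. This is a downward-closed family of *independent* sets such that, within any subset of $E$, the sizes of the maximal independent sets differ by a factor of at most $p$. An intersection of $p$ matroids is a $p$-system. The *rank* $r$ is the largest size of an independent set.

A set is *feasible* if it is independent and respects all budgets. We discard items that are infeasible on their own. Our problem is
$$\mathrm{OPT}=\max\{f_{wc}(\pi):\ \pi\text{ selects a feasible set under every }\phi\in U^+\}.$$

An algorithm may at any time *query* a partial realization $\psi$. It learns whether $\psi$ is possible and, if so, the value $f(\psi)$. Thus $|O|+1$ queries suffice to evaluate $\Delta(e\mid\psi)$. A *polynomial-query* algorithm makes $(n|O|)^{O(1)}$ queries in every run. Each outcome $\omega$ of its coins must give a feasible policy $\pi_\omega$. The algorithm has *factor* $F$ if $\mathbb E_\omega[f_{wc}(\pi_\omega)]\ge\mathrm{OPT}/F$.

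Our analysis rests on two lemmas. The first is the argument underlying the greedy bounds of Tang (2022) and Yuan and Tang (2022).

**Lemma 1.** For every possible $\psi$ there is a feasible set $S$, disjoint from $\mathrm{dom}(\psi)$, such that
$$\mathrm{OPT}\le f(\psi)+\sum_{e\in S}\Delta(e\mid\psi).$$

*Proof:* Simulate an optimal policy while maintaining an extension $\psi'$ of $\psi$, initially $\psi$ itself. If the policy selects an item of $\mathrm{dom}(\psi)$, answer according to $\psi$. If it selects another item $e$, answer with a state attaining $\Delta(e\mid\psi')$ and add this answer to $\psi'$. Let $S$ consist of these other items.

The final $\psi'$ is possible, so the simulated run occurs under some realization. Hence $S$ is feasible, and monotonicity gives $\mathrm{OPT}\le f(\psi')$. By worst-case submodularity, each $e\in S$ raised $f(\psi')$ by at most $\Delta(e\mid\psi)$. $\Box$

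Let $z=\max_e\Delta(e\mid\emptyset)$. The *singleton policy* selects an item attaining $z$. Lemma 1 gives $z\le\mathrm{OPT}\le rz$, so we assume $z>0$.

An unselected item is *addable* if adding it to the selected set preserves independence. This notion ignores the budgets. The second lemma is a standard exchange property (Calinescu et al. 2011), which we prove in the appendix.

**Lemma 2.** Suppose that an independent set is selected in the order $a_1,\dots,a_\ell$. Let $S$ be an independent set of unselected items, none of which is addable at the end. Then each $e\in S$ can be assigned to some $a_t$ such that $e$ was addable just before $a_t$ was selected, and each $a_t$ receives at most $p$ items.

## 4. Algorithm Design and Analysis

We first introduce the Tiered Density-Greedy Policy $\pi^N$. It has $N$ phases, and each phase admits items of smaller marginal utility than the one before. Within a phase, it selects by benefit-to-cost ratio for as long as some item is worth more than its price. Prices grow with the utility collected so far. The parameters are
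$$\Lambda=r^{1/N},\qquad\theta_k=z\Lambda^{-k},\qquad s=\ln(2d),\qquad L=\big(\sqrt{N+d}+\sqrt s\big)^2,\qquad\eta=\sqrt{sL}.$$
Note that $\eta<L$. The policy maintains a positive vector $Y\in\mathbb R^d$. With $|Y|=\sum_iY_i$, the current *price vector* is
$$y=L\,\big(f(\psi)+z\big)\,\frac{Y}{|Y|}.$$

---
**Algorithm 1** Tiered Density-Greedy Policy $\pi^N$

1. Set $\psi=\emptyset$ and $Y=(1,\dots,1)$.
2. For $k=1,\dots,N$, repeat the following steps.
   - Call $e$ *eligible* if it is addable, $\Delta(e\mid\psi)\ge\theta_k$ and $\Delta(e\mid\psi)>y\cdot c(e)$. If no item is eligible, end phase $k$.
   - Select an eligible item $a$ minimizing $Y\cdot c(a)/\Delta(a\mid\psi)$, and add its observed state to $\psi$.
   - Set $Y_i\leftarrow(1+\eta c_i(a))Y_i$ for all $i\in[d]$.
---

The policy never tests the budgets. The next two lemmas show that it respects them nevertheless.

**Lemma 3.** Selecting $a$ multiplies $y_i$ by at least $1+\eta c_i(a)$. In particular, prices never decrease.

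*Proof:* Let $H=f(\psi)+z$ and $w=\Delta(a\mid\psi)$ before the selection, and use primes for the values after it. Eligibility gives $w>LH\,Y\cdot c(a)/|Y|$. Therefore
$$\frac{|Y'|}{|Y|}=1+\frac{\eta\,Y\cdot c(a)}{|Y|}\le1+\frac{\eta w}{LH}\le1+\frac wH\le\frac{H'}H.$$
So $H/|Y|$ does not decrease, and the claim follows from $y_i=L(H/|Y|)Y_i$. $\Box$

**Lemma 4.** Under every realization, $\pi^N$ selects a feasible set.

*Proof:* Independence holds by construction. We first bound the growth of $|Y|$ within one phase.

Suppose the phase selects $a_1,\dots,a_\ell$, where $\ell\ge1$. Let $\psi^t$ and $Y^t$ be the values just before $a_t$ is selected. Put $w_t=\Delta(a_t\mid\psi^t)$ and $H=f(\psi^\ell)+z$. Since $w_\ell\le z$, we have $\sum_tw_t\le H$.

Marginal utilities do not increase and prices do not decrease. Hence $a_\ell$ was eligible throughout the phase, and for every $t\le\ell$,
$$\frac{Y^t\cdot c(a_t)}{w_t}\le\frac{Y^t\cdot c(a_\ell)}{\Delta(a_\ell\mid\psi^t)}\le\frac{Y^\ell\cdot c(a_\ell)}{w_\ell}<\frac{|Y^\ell|}{LH}.$$
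The first inequality is the selection rule, and the last is the eligibility of $a_\ell$. Multiplying by $\eta w_t$ and summing, we obtain
$$|Y^{\rm end}|-|Y^{\rm start}|\le\frac\eta L|Y^\ell|\le\frac\eta L|Y^{\rm end}|.$$
Thus one phase raises $\ln|Y|$ by at most $-\ln(1-\eta/L)\le\eta/(L-\eta)$, however much utility it collects. At termination,
$$\ln Y_i\le\ln|Y|\le s+\frac{N\eta}{L-\eta}.\tag{1}$$

Now fix a budget $i$, and consider a selection with $c_i(a)=u$ that changes $y_i$ to $y_i'$. Eligibility gives $u\le z/y_i$. Using $\ln(1+x)\ge x/(1+x)$ and then Lemma 3,
$$u\le\frac{\ln(1+\eta u)}\eta+u\Big(1-\frac1{1+\eta u}\Big)\le\frac{\ln(1+\eta u)}\eta+z\Big(\frac1{y_i}-\frac1{y_i'}\Big).$$
Sum over all selections. The first terms add up to $(\ln Y_i)/\eta$. The second terms telescope to at most $d/L$, because initially $y_i=Lz/d$. By (1), the total cost in budget $i$ is at most
$$\frac s\eta+\frac{N+d}{L-\eta}=\frac{\sqrt s}{\sqrt L}+\frac{\sqrt{N+d}}{\sqrt L}=1.\qquad\Box$$

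**Theorem 1.** For every integer $N\ge1$,
$$\mathrm{OPT}\le\big(L+1+pr^{1/N}\big)f_{wc}(\pi^N)+(L+1)z.$$

*Proof:* Fix a realization. Let $\psi$ be the final observation, $G=f(\psi)$, and $y$ the final price vector. Take $S$ from Lemma 1 and split it into three parts.

First, consider the items with $\Delta(e\mid\psi)\le y\cdot c(e)$. Since $S$ respects the budgets, they contribute at most $\sum_iy_i=L(G+z)$.

Second, consider the remaining items that are addable at the end. They are not eligible in phase $N$, so each has marginal utility below $\theta_N=z/r$. They contribute at most $z$.

Third, assign all other items to selected items by Lemma 2. Suppose $e$ is assigned to an item $a$ selected in phase $k$. We claim that $\Delta(e\mid\psi)\le\theta_{k-1}$. For $k=1$ this holds because $\theta_0=z$. For $k>1$, the item $e$ was addable at the end of phase $k-1$. Its marginal utility exceeded its price then, since it still does at termination. As that phase ended, its marginal utility must have been below $\theta_{k-1}$.

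Selecting $a$ raised the utility by at least $\theta_k=\theta_{k-1}/\Lambda$. Hence the third part contributes at most $p\Lambda G$. Lemma 1 now gives
$$\mathrm{OPT}\le G+L(G+z)+z+p\Lambda G.\qquad\Box$$

To obtain the best leading constant, we need a second policy for the case where $\mathrm{OPT}$ is not much larger than $z$. We adapt the threshold rule of Badanidiyuru and Vondrák (2014).

**Lemma 5.** Suppose we are given $\mu>0$ and $D\ge1$ with $\mu\le\mathrm{OPT}\le D\mu$. Then the factor $(p+2d+1)(\log D+2)$ is achievable.

*Proof:* Let $C=p+2d+1$ and $|c(e)|=\sum_ic_i(e)$. For a threshold $\tau$, consider the following policy. Among addable items with $\Delta(e\mid\psi)\ge\tau|c(e)|$, it repeatedly selects one of largest marginal utility. It stops when there is no such item or when the chosen item would violate a budget. Let $G$ be its final utility under some realization.

If it stops because of a budget, the selected items and the rejected one have total cost more than one. Hence $G+z\ge\tau$.

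Otherwise, apply Lemma 1. The items of $S$ that fail the threshold contribute at most $d\tau$. The others are not addable, and they passed the threshold at all earlier times. By Lemma 2 and the selection rule, they contribute at most $pG$. Hence $\mathrm{OPT}\le(p+1)G+d\tau$.

If $\mathrm{OPT}/C\le\tau\le2\,\mathrm{OPT}/C$, both cases give $G+z\ge\mathrm{OPT}/C$. One of the thresholds $2^i\mu/C$, with $1\le i\le\lfloor\log D\rfloor+1$, lies in this range. It therefore suffices to choose uniformly among their policies and the singleton policy. $\Box$

We next present the main theorem of this section.

**Theorem 2.** The following factors are achievable in polynomial time, given queries to $f$ and $\mathcal I$.

1. For all $p,d,r$, the factor $O(\Gamma(p,r)+d)$.
2. For fixed $p$ and $d$, the factor $(1+o(1))\ln r/\ln\ln r$. On instances with $z\le\mathrm{OPT}/\ln r$, a deterministic policy suffices.
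3. For fixed $p$ and $d$, given $\mu$ and $D\ge2$ with $\mu\le\mathrm{OPT}\le D\mu$, the factor $O(\min\{\log D,\log r/\log\log r\})$.

*Proof:* For part 1, run $\pi^N$ or the singleton policy, with probabilities proportional to the two coefficients in Theorem 1. The factor is $2L+2+pr^{1/N}$, and $L\le2N+4d$. Choose $N$ to attain $\Gamma(p,r)$.

For part 2, let $N=\lceil\ln r/(\ln\ln r-2\ln\ln\ln r)\rceil$. Then
$$r^{1/N}\le\frac{\ln r}{(\ln\ln r)^2}=o(N)\qquad\text{and}\qquad L=(1+o(1))N.$$
If $z\le\mathrm{OPT}/\ln r$, then $(L+1)z=o(\mathrm{OPT})$, and Theorem 1 gives $f_{wc}(\pi^N)\ge(1-o(1))\mathrm{OPT}/N$.

Otherwise, Lemma 5 applies with $\mu=z$ and $D=\ln r$, and gives a factor $F=O(\ln\ln r)$. Its policy is feasible even when the estimate is wrong. Run that policy with probability $F/N=o(1)$, and run $\pi^N$ otherwise. In both cases the expected worst-case utility is at least $(1-o(1))\mathrm{OPT}/N$.

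Part 3 follows from part 2 and Lemma 5. $\Box$

If $U^+$ is listed explicitly, one can evaluate all the policies in Lemma 5 for $\mu=z$ and $D=r$, and keep the best. This gives the factor $2(p+2d+1)$. The lower bounds below therefore concern implicitly given realization sets.

## 5. Tightness of Our Results

We construct a reference instance with $N$ levels of items, and one hidden variant for each level. In variant $j$, the adversary waits for a prescribed number of selections. It then removes almost all value from every item except some level-$j$ items that the policy has already blocked. A policy that does well in all variants must spend about the same share of its budget on every level.

### 5.1. The Reference Instance

Fix integers $p,N,m\ge1$ and $K,\Lambda\ge2$, and an integer $r\ge3pm(K\Lambda)^N$. In this section $\Lambda$ is a free parameter. For $j\in[N]$, define
$$v_j=\Lambda^{-(j-1)},\qquad\kappa_j=m(K\Lambda)^{j-1},\qquad t_j=\Lambda\kappa_j,\qquad V_j=pt_jv_j.$$
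Then
$$V_j=K^{j-1}V_1,\qquad\kappa_jv_j=\frac{V_j}{p\Lambda}\ge m.\tag{2}$$
Let $R=2pt_N$ and $W=V_N\le r$. There are two kinds of items.

- For each level $j\in[N]$ and each *position* in $[R]^p$, there is a *base item* of value $v_j$ and cost $1/(pt_j)$.
- There are $r^4$ *probes*, each of value $1/r$ and cost zero.

There is one budget, equal to one. Spending $x$ on level $j$ thus buys value $xV_j$. We write $v(X)$ for the total value of a set $X$.

There are $p$ partition matroids. In the $i$th matroid, base items with the same $i$th coordinate form a block of capacity one. In every matroid, the probes form one block of capacity $r-R\ge2\kappa_N$. The intersection has rank $r$.

Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{n,r^{p^2\Lambda}\}$ elements. We identify the items with distinct elements of $\mathbb F$. A state consists of a *password* in $\{0,1,\dots,2n\}$ and a *symbol* in $\mathbb F$. The *default* state is $(0,0)$. We have $n=r^{O(p)}$ and $|O|=r^{O(p^2\Lambda)}$.

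All realizations are possible. The reference utility is
$$f_0(\psi)=\min\{W,\ v(\mathrm{dom}(\psi))\}.$$
It is worst-case monotone and worst-case submodular, and its optimal value is $W$.

### 5.2. The Hidden Variants

Fix $j\in[N]$ and write $\kappa=\kappa_j$. Let $\mathcal P$ be the family of independent sets of $pt_j$ level-$j$ items. Each member has cost one and value $V_j$.

Since $|\mathcal P|\le R^{p^2t_j}\le|\mathbb F|^\kappa$, we can fix a surjection from $\mathbb F^\kappa$ onto $\mathcal P$. For a polynomial $h$ over $\mathbb F$ of degree less than $2\kappa$, let $P(h)\in\mathcal P$ be the image of its coefficients of degrees $\kappa,\dots,2\kappa-1$.

The hidden data consist of the following independent choices.

- Every base item $e$ receives a uniform password $\sigma(e)\in[2n]$.
- A uniform set of $2\kappa$ probes is chosen. We call them *keys*.

An observed base item is *marked* if its state has password $\sigma(e)$. An observed key is always marked, and the other probes never are.

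We call $\psi$ *legal* if there is a polynomial $h$ of degree less than $2\kappa$ such that

- every observed key and every marked level-$j$ item $e$ shows the symbol $h(e)$, and
- no marked item belongs to $P(h)$.

Subrealizations of a legal $\psi$ are legal. Once $2\kappa$ symbols are constrained, $h$ is unique.

Let $M$ be the set of marked level-$j$ items in $\psi$, and $M'$ the set of marked base items of other levels. Let $X=\mathrm{dom}(\psi)\setminus(M\cup M')$. Define $f_j(\psi)=W$ if $\psi$ is illegal, and otherwise
$$f_j(\psi)=\min\Big\{W,\ v(X)+v_j\min\{2\kappa,|M|\}+\min\{m,v(M')\}\Big\}.\tag{3}$$

We first present three technical results.

**Lemma 6.** The function $f_j$ is worst-case monotone and worst-case submodular. It has $z=1$ and $V_j\le\mathrm{OPT}\le W$.

*Proof:* At an illegal $\psi$, all marginal utilities are zero. At a legal $\psi$, we claim that
$$\Delta(e\mid\psi)=\min\{W-f_j(\psi),\ b(e,\psi)\},\tag{4}$$
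where
$$b(e,\psi)=\begin{cases}1/r&\text{if $e$ is a probe},\\ 0&\text{if $e$ has level $j$, $|M|\ge2\kappa$ and $e\notin P(h)$},\\ v_j&\text{if $e$ is any other level-$j$ item},\\ \min\{v(e),\max\{0,m-v(M')\}\}&\text{if $e$ is a base item of another level}.\end{cases}$$

A state that makes the observation illegal gains $W-f_j(\psi)$, which is the largest possible gain. A legal state always exists: give a key the symbol $h(e)$, and give any other item the default state. So only legal states matter.

For probes and for base items of other levels, (4) is immediate from (3). If $|M|<2\kappa$, every legal state of a level-$j$ item adds $v_j$ to the sum in (3). If $|M|\ge2\kappa$, then $h$ is unique. In that case an unmarked state adds $v_j$, and a marked state adds zero. A legal marked state exists exactly when $e\notin P(h)$. This proves (4).

Both terms in (4) are nonnegative, and neither increases under legal extensions. The two properties follow, and so does $z=1$.

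Finally, consider the policy that selects all $2\kappa$ keys, interpolates $h$ from their symbols, and then selects $P(h)$. It is feasible. If an item of $P(h)$ turns out to be marked, the observation is illegal and has utility $W$. Otherwise the utility is at least $V_j$. $\Box$

**Lemma 7.** For each fixed $\psi$, the probability over the hidden data that $f_j(\psi)\ne f_0(\psi)$ is at most $2^{1-m/2}$.

*Proof:* If $\psi$ contains at least $r^2$ probes, both values equal $W$. Assume it contains fewer.

Suppose that at most $m$ items are marked. The $R$ level-$j$ items at positions $(a,\dots,a)$ form an independent set, and $R\ge pt_j+m$. So some $P\in\mathcal P$ avoids all marked items. Choose the upper $\kappa$ coefficients of $h$ so that $P(h)=P$. Since $\kappa\ge m$, the lower $\kappa$ coefficients can be chosen to match all constrained symbols. Hence $\psi$ is legal. Moreover $|M|\le2\kappa$ and $v(M')\le m$, so (3) equals $f_0(\psi)$.

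A difference therefore requires at least $k=\lceil m/2\rceil$ marked base items or at least $k$ keys. These events have probabilities at most $\binom nk(2n)^{-k}\le2^{-k}$ and $r^{2k}(2\kappa/r^4)^k\le r^{-k}$, respectively. $\Box$

Now fix the coins of an algorithm that makes at most $2^{m/4}$ queries. Its *reference run* is its run on $f_0$ when all items have the default state. Let $x_i$ be the budget that this run spends on level $i$. Then $\sum_ix_i\le1$. Put $\epsilon_0=2^{1-m/4}+r^{-2}$.

**Lemma 8.** With probability at least $1-\epsilon_0$ over the hidden data, the policy $\pi$ that the algorithm executes on $f_j$ satisfies
$$\frac{f_{wc}(\pi)}{V_j}\le\sum_{i\le j}x_iK^{i-j}+\frac5{p\Lambda}.$$
When $j=1$, the same event also gives $f_{wc}(\pi)/V_1\le3/p$.

*Proof:* The reference run does not depend on the hidden data. By Lemma 7, all its queries have the same answers under $f_j$ as under $f_0$, except with probability $2^{1-m/4}$. It selects at most $r$ probes, so it selects a key with probability at most $2\kappa r/r^4\le r^{-2}$. Assume that neither exception occurs.

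Let $A$ consist of the first $t_j$ base items of the reference run, or of all its base items if there are fewer. We show that
$$f_{wc}(\pi)\le v(A)+1+2\kappa v_j+m.\tag{5}$$

**Case 1: $|A|<t_j$.** Use the all-default realization, which is legal. The algorithm repeats its reference run. Its probes have total value at most one, so (5) holds.

**Case 2: $|A|=t_j$.** We construct a set $P\in\mathcal P$ that is blocked by $A$. For each $a\in A$ and each $i\in[p]$, take a level-$j$ item that shares its $i$th coordinate with $a$. In every other coordinate, give it a number used neither by $A$ nor by another item of $P$. Each coordinate needs $pt_j\le R$ numbers in total, so this is possible.

Choose $h$ with $P(h)=P$, and define a realization $\phi$ as follows.

- The items of $A\cup P$ and the probes that are not keys have the default state.
- Each key $e$ has state $(0,h(e))$.
- Every other base item $e$ has state $(\sigma(e),h(e))$.

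This realization is legal. Under $\phi$, the algorithm follows its reference run until it has selected all of $A$. After that, no item of $P\setminus A$ is addable, so every further base item is marked. Now (3) gives (5).

By (2), the last three terms of (5) add up to at most $4\kappa v_j$. The items of $A$ of levels at most $j$ have value at most $\sum_{i\le j}x_iV_i$. Those of higher levels have value at most $t_jv_j/\Lambda=\kappa v_j$. Dividing by $V_j$ and using (2) proves the first bound.

For $j=1$, we also have $v(A)+4\kappa_1v_1\le3t_1=3V_1/p$. $\Box$

**Theorem 3.** Consider the instances $f_0,f_1,\dots,f_N$, with all choices of hidden data. For every randomized algorithm that makes at most $2^{m/4}$ queries on them, some instance satisfies
$$\frac{\mathbb E_\omega[f_{wc}(\pi_\omega)]}{\mathrm{OPT}}\le\min\Big\{\frac3p,\ \frac K{(K-1)N}+\frac5{p\Lambda}\Big\}+\epsilon_0.$$

*Proof:* We always have $f_{wc}(\pi_\omega)\le\mathrm{OPT}$, and in variant $j$ we have $\mathrm{OPT}\ge V_j$. For the first bound, take $j=1$ and average Lemma 8 over the coins and the hidden data. For the second, also choose $j$ uniformly from $[N]$, and use
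$$\sum_{j=1}^N\sum_{i\le j}x_iK^{i-j}\le\frac K{K-1}\sum_ix_i\le\frac K{K-1}.$$
In each case, some instance is no better than the average. $\Box$

We next present the main theorem of this section. Its three parts correspond to those of Theorem 2.

**Theorem 4.** For large $r$, the following bounds hold for every randomized polynomial-query algorithm, even with independent states and a single budget.

1. Under $p\le r^{1/10}$ partition matroids, its factor is $\Omega(\Gamma(p,r))$.
2. Under one partition matroid, its factor is at least $(1-o(1))\ln r/\ln\ln r$, even on instances with $z\le\mathrm{OPT}/\ln r$.
3. Under one partition matroid, given $\mu$ and $D\ge2$ with $\mu\le\mathrm{OPT}\le D\mu$, its factor is $\Omega(\min\{\log D,\log r/\log\log r\})$.

*Proof:* For part 1, take $K=2$ and $m=\lceil r^{1/3}\rceil$. Let $\Lambda\ge2$ be the least integer with $p\Lambda\log(2\Lambda)\ge\log r$, and let
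$$N=\Big\lfloor\frac{\log r}{2\log(2\Lambda)}\Big\rfloor.$$
For large $r$ we have $\Lambda\le\log r$ and $N\ge1$. Both $(2\Lambda)^N$ and $3pm$ are at most $\sqrt r$, so the construction applies. Also $\log(n|O|)=O(p^2\Lambda\log r)=o(m)$, so the algorithm makes at most $2^{m/4}$ queries. Since $p\Lambda\ge2N$, Theorem 3 gives a factor $\Omega(p+N)$.

It remains to compare this with $\Gamma$. Taking $\lceil\log r/\log\Lambda\rceil$ in the minimum that defines $\Gamma$ gives $\Gamma(p,r)\le O(N)+p\Lambda$. Either $\Lambda=2$, or the minimality of $\Lambda$ gives $p\Lambda=O(N)$. Hence $\Gamma(p,r)=O(p+N)$.

For part 2, fix $\delta\in(0,1)$ and take
$$p=1,\quad\Lambda=\lceil\ln r\rceil,\quad K=\lceil\ln\ln r\rceil,\quad m=\lceil4r^\delta\rceil,\quad N=\Big\lfloor\frac{\ln(r/(3m))}{\ln(K\Lambda)}\Big\rfloor.$$
The bound in Theorem 3 is $(1+o(1))/N$. Thus even $2^{r^\delta}$ queries cannot give a factor below $(1-\delta-o(1))\ln r/\ln\ln r$. Here $n=r^{O(1)}$ and $|O|=r^{O(\log r)}$, so this covers every polynomial-query algorithm for every $\delta$. All the instances have $z=1$ and $\mathrm{OPT}\ge V_1\ge\ln r$.

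For part 3, keep $p,\Lambda,m$ from part 2, with $\delta=1/2$. Take $K=2$ and
$$N=\min\Big\{\lfloor\log D\rfloor+1,\ \Big\lfloor\frac{\ln(r/(3m))}{\ln(2\Lambda)}\Big\rfloor\Big\}.$$
Every instance has $V_1\le\mathrm{OPT}\le2^{N-1}V_1\le DV_1$. We can therefore supply the same estimate $\mu=V_1$ for all of them. Theorem 3 gives a factor $\Omega(N)$. $\Box$

### 5.3. Pointwise submodularity does not help

A utility is *pointwise submodular* if it is a submodular set function under each fixed $\phi\in U^+$. The functions $f_j$ need not have this property, because they jump at illegal observations. Correlated states let us remove the jump.

**Corollary 1.** If correlated states are allowed, parts 2 and 3 of Theorem 4 hold for utilities that are also pointwise submodular.

*Proof:* Take $p=1$, delete the probes, and set $R=r$. In variant $j$, let $U^+$ consist of the legal realizations. A legal partial realization can be completed with default states, so possible and legal now mean the same. Under a fixed realization, (3) is a truncated sum of monotone submodular functions, and is therefore submodular.

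Formula (4) is unchanged, since only legal states mattered in its proof. The proof of Lemma 7 shows that a query with at most $m$ marked items is possible and has its reference value. The realizations used in Lemma 8 are legal.

It remains to show that $\mathrm{OPT}\ge V_j$ without keys. Select $t_j$ level-$j$ items at distinct positions. Choose them arbitrarily while fewer than $2\kappa$ are marked. If this number reaches $2\kappa$, interpolate $h$ and make all further selections from $P(h)$. The set $P(h)$ has $t_j$ positions, so one is free whenever fewer than $t_j$ items have been selected. Every selection has $b(e,\psi)=v_j$ in (4). Hence the final utility is at least $\min\{W,t_jv_j\}=V_j$. $\Box$

Our lower bounds do not cover instances that have both independent states and a pointwise submodular utility. We leave open whether a constant factor is possible for them.

## 6. Appendix

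*Proof of Lemma 2.* Let $A_t=\{a_1,\dots,a_t\}$. For $e\in S$, let $t(e)$ be the first $t$ such that $A_t\cup\{e\}$ is dependent, and let $S_t=\{e\in S:t(e)\le t\}$.

The set $A_t$ is a maximal independent subset of $A_t\cup S_t$, and $S_t$ is independent. Hence $|S_t|\le pt$. Order $S$ by nondecreasing $t(e)$. The $i$th item then has $t(e)\ge\lceil i/p\rceil$. Assigning it to $a_{\lceil i/p\rceil}$ meets both requirements. $\Box$
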